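\documentclass[final]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Dynamic feedback and uniform ensemble reachability\\ in any finite number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies continuous families $(A(\theta),B(\theta))$ of complex linear systems over a compact metric space, driven by an open-loop input that is the same for all parameters. We show that a time-invariant dynamic state feedback, depending continuously on $\theta$, can make the plant state uniformly ensemble reachable if and only if the family is pointwise reachable and the parameter space has finite covering dimension. No condition on the Kronecker or Hermite indices is needed. In dimension $d\geq 1$ a compensator of order $d$ suffices, and order at least $d/2-1$ is necessary. Over a cube of dimension $d\ge 2$ the least order is exactly $d$ in two settings: when the closed-loop spectrum is required to be nowhere dense, and, for single-input systems, when the terminal compensator state is required to be bounded in terms of the target. The existence proof rests on Baire's theorem, and over such a cube the closed loop cannot be $C^\infty$ in the parameter.
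\end{abstract}

\end{frontmatter}

\section{Introduction}

Ensemble control asks for one input that steers a whole family of systems, cf.~\cite{brockett,likhaneja}. For a linear family $(A(\theta),B(\theta))$ the basic notion is uniform ensemble reachability: every continuous family of terminal states can be approximated, uniformly in $\theta$, with an input that does not depend on $\theta$. For one real parameter, testable conditions are given in \cite{dirr,helmke,liqi}. Besides pointwise reachability, they restrict the spectra of the matrices $A(\theta)$.

For several parameters the theory is dominated by negative results. Sch\"onlein and Helmke \cite{schhelmke} showed, under mild assumptions, that the parameter space of a uniformly ensemble reachable family has dimension at most two. Dirr and Sch\"onlein \cite{dirr} excluded two parameters for single-input families, and Chen \cite{chen} excluded them for all real-analytic families. Yet an oscillator with varying stiffness, damping and input gain already has three parameters.

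Sch\"onlein \cite{sch} asked how far the class of uniformly ensemble reachable families is enlarged if the common input is combined with a feedback that depends continuously on the parameter. He proved that a pointwise reachable pair with constant Kronecker indices over a Jordan arc is feedback equivalent to a uniformly ensemble reachable pair. Sch\"onlein and Wirth \cite{schwirth} dispensed with the changes of coordinates for pairs with constant Hermite indices over suitable planar sets. They also proved Heymann's lemma over intervals and circles without assumptions on the indices. Both papers use static feedback, so the obstructions above apply to their closed loops. In pole shifting for families, obstructions to static feedback are overcome by adding integrators, cf.~\cite{hautussontag,sontagwang}. Here we answer the question of \cite{sch} for such dynamic feedback.

We prove that the plant state can be made uniformly ensemble reachable by a continuous compensator of finite order \emph{if and only if} the pair is pointwise reachable and the compact metric parameter space has finite covering dimension $d$. Over $\C$, and for $d\ge1$, order $d$ suffices. This order does not depend on the number of states or inputs or on jumps of the indices. Moreover, no input channel is added and the closed loop can be made exponentially stable. Real plants admit real compensators of order $n+2d$, where $n$ is the state dimension. Conversely, the order is always at least $d/2-1$. Over $[0,1]^d$, $d\geq2$, the least order of a complex compensator is exactly $d$ under either of two requirements, both of which our construction meets. The first is that the closed-loop spectrum be nowhere dense. The second, for single-input pairs, is that the terminal compensator state be bounded in terms of the target. Without such a requirement we do not determine the least order exactly.

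The reason for the positive result is the following. If the closed loop has simple poles $\lambda_j(\theta)$ with residues $w_j(\theta)$, the reachable plant states are, up to closure, the functions
\[
\theta\mapsto \sum_j w_j(\theta)\,g(\lambda_j(\theta)),\qquad g \text{ a vector polynomial}.
\]
These are superpositions as in the theorems of Kolmogorov \cite{kolmogorov} and Ostrand \cite{ostrand}, with the poles as inner functions. From that theory we borrow Ostrand's covers, the category method of Kahane \cite{kahane}, and Sternfeld's idea \cite{sternfeld} that $d+1$ inner functions suffice if they take values in dendrites. In our setting the outer functions must be polynomials, and the weights $w_j$ must be realized by feedback. The main difficulty is that the weights then move with the poles and may degenerate. We therefore construct poles and eigenvectors together.

The {\it outline} of the paper is this. Section~\ref{sec:not} fixes the setting and lists the classical results that are used. Section~\ref{sec:tools} shows how the eigenvectors and poles of the closed loop can be put in a suitable position. Section~\ref{sec:main} contains the existence theorem and the lower bounds. Section~\ref{sec:osc} treats oscillators with three parameters and shows that a $C^\infty$ closed loop is impossible over an open set of two or more parameters.

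\section{Problem statement, notation and known results}\label{sec:not}

Let $\p$ be a nonempty compact metric space with covering dimension $\dim\p$. We write $C_{n,m}(\p)$ for the continuous maps $\p\to\C^{n\times m}$ and put $C_n(\p)=C_{n,1}(\p)$ and $C(\p)=C_1(\p)$. Vectors carry the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm. For $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ consider the plant
\[
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)v(t,\theta).
\]
The pair is \emph{pointwise reachable} if $(A(\theta),B(\theta))$ is reachable for each $\theta$. A \emph{compensator of order} $q\geq0$ is a block matrix $F=(F_{ij})\in C_{m+q,n+q}(\p)$. It has a state $z(t,\theta)\in\C^q$ and acts by
\begin{align*}
v(t,\theta)&=F_{11}(\theta)x(t,\theta)+F_{12}(\theta)z(t,\theta)+u(t),\\
\tfrac{\partial}{\partial t}z(t,\theta)&=F_{21}(\theta)x(t,\theta)+F_{22}(\theta)z(t,\theta).
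\end{align*}
The input $u$ is integrable and independent of $\theta$, and all initial states are zero. In discrete time the derivative is replaced by the forward shift. All results hold in both cases.

We say that $F$ \emph{makes $(A,B)$ uniformly ensemble reachable} if for all $f\in C_n(\p)$ and $\e>0$ there are a time $T$ and an input $u$ with $\|x(T,\cdot)-f\|_\infty<\e$. It does so \emph{with bounded compensator state} if one can also achieve $\|z(T,\cdot)\|_\infty\le c\|f\|_\infty$, with $c$ independent of $f$ and $\e$. This bound concerns the terminal time only. For $q=0$ both notions are uniform ensemble reachability of $(A+BF,B)$ as in \cite{sch}. For $q>0$ no target is prescribed for $z$, so the first notion is an output controllability property of the closed loop, cf.~\cite{danhane}.

\medskip
{\it Problem statement}: Determine the pairs $(A,B)$ and spaces $\p$ for which such a compensator exists, and the order that it needs.

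\medskip
The closed loop is described by
\[
A_F=\begin{pmatrix}A+BF_{11}&BF_{12}\\F_{21}&F_{22}\end{pmatrix},\qquad
\hat B=\begin{pmatrix}B\\0\end{pmatrix},\qquad H=\begin{pmatrix}I_n&0\end{pmatrix},
\]
and $\Sigma_F=\bigcup_{\theta}\sigma(A_F(\theta))$ is the \emph{closed-loop spectrum}. For a vector polynomial $g(s)=\sum_k u_ks^k\in\C^m[s]$ let
\[
\Phi g=\sum_k A_F^k\hat B u_k\in C_{n+q}(\p).
\]
In discrete time these are the reachable states of the closed loop. In continuous time the states reachable at any fixed $T>0$ have the same closure, cf.~\cite{triggiani}. Hence $F$ makes $(A,B)$ uniformly ensemble reachable if and only if the functions $H\Phi g$ are dense in $C_n(\p)$. It does so with bounded compensator state if and only if, for some $c$, every $f$ is a limit of functions $H\Phi g$ with $\|\Phi g\|_\infty\le c\|f\|_\infty$.

We use the following facts on compact metric spaces $X,Y$. The first is due to Ostrand \cite{ostrand}; for the others see \cite[Chapter~1]{engelking}.
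\begin{enumerate}
\item[(D1)] If $\dim X\le d$, $N>d$ and $\delta>0$, there are $N$ finite families, each consisting of pairwise disjoint open sets of diameter less than $\delta$, such that any $d+1$ of the families together cover $X$.
\item[(D2)] If $X$ is a countable union of compact sets of dimension at most $k$, then $\dim X\le k$. Also $\dim(X\times Y)\le\dim X+\dim Y$. A subset of $\R^k$ has dimension $k$ if and only if it has an interior point.
\item[(D3)] If a continuous map $X\to Y$ has totally disconnected fibres, then $\dim X\le\dim Y$.
\item[(D4)] If for every $\e>0$ there is a continuous map with fibres of diameter less than $\e$ from $X$ to a compact metric space of dimension at most $k$, then $\dim X\le k$.
\end{enumerate}
We also need two approximation theorems for a compact set $\Gamma\subset\C$ with connected complement, cf.~\cite{gaier}. By Runge's theorem, functions holomorphic near $\Gamma$ are uniform limits on $\Gamma$ of polynomials. By Lavrentiev's theorem, so are all continuous functions on $\Gamma$ if $\Gamma$ has empty interior.

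Finally, fix $d\geq1$ and put $N=n+d$. A \emph{$\delta$-system} is a tuple of continuous functions $\psi_1,\dots,\psi_N\colon\p\to[0,1]$ with two properties. At every point at least $n$ of them equal $1$. The closed support of each $\psi_j$ lies in a finite union of pairwise disjoint open sets of diameter less than $\delta$, the \emph{cells} of $\psi_j$. We call $j$ \emph{active} at $\theta$ if $\psi_j(\theta)>\frac12$.

If $\dim\p\le d$, then $\delta$-systems exist for every $\delta>0$. Indeed, let $U_j$ be the union of the $j$th family in (D1). Every point has a closed neighbourhood contained in $n$ of the sets $U_j$. Cover $\p$ by finitely many such neighbourhoods, and take $\psi_j$ supported in $U_j$ and equal to $1$ on those that lie in $U_j$.

\section{Eigenvectors and poles of parameter-dependent closed loops}\label{sec:tools}

Throughout this section $d\ge1$ and $N=n+d$. We describe compensators of order $d$ by their closed-loop eigenvectors, as in \cite{moore}. Let $(A,B)$ be a single reachable pair and let $\lambda_1,\dots,\lambda_N\in\C$ be distinct. By the Hautus test, $M_j=(\lambda_jI-A\;\;\,{-B})$ has rank $n$. So the orthogonal projection $\Pi_j=I-M_j^*(M_jM_j^*)^{-1}M_j$ onto its kernel depends continuously on $(A,B,\lambda_j)$. For
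\[
y=(a_1,\dots,a_N,Y)\in E:=(\C^{n+m})^N\times\C^{d\times N}
\]
define
\[
\begin{pmatrix}x_j\\v_j\end{pmatrix}=\Pi_ja_j,\qquad X=(x_1\cdots x_N),\qquad V=(v_1\cdots v_N),\qquad S=\begin{pmatrix}X\\Y\end{pmatrix}.
\]
With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ we have $AX+BV=X\Lambda$. If $S$ is invertible, then
\begin{equation}\label{eq:F}
F=\begin{pmatrix}V\\Y\Lambda\end{pmatrix}S^{-1}\qquad\text{satisfies}\qquad A_F=S\Lambda S^{-1}.
\end{equation}
Let $\beta_j$ be the $j$th row of $S^{-1}\hat B$ and put $w_j=x_j\beta_j\in\C^{n\times m}$. Then
\begin{equation}\label{eq:super}
\Phi g=S\,\big(\beta_j\,g(\lambda_j)\big)_{j=1}^N,\qquad H\Phi g=\sum_{j=1}^N w_j\,g(\lambda_j).
\end{equation}
We say that some of the $w_j$ \emph{span} if their columns together span $\C^n$. The sets in the next lemma are constructible, and hence semialgebraic. Part (a) uses the invariant subspace argument from Hautus' proof of Heymann's lemma \cite{hautus}.

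\begin{lemma}\label{lem:codim}
Let $(A,B)$ be reachable and let $\lambda_1,\dots,\lambda_N$ be distinct.
\begin{enumerate}
\item[(a)] Let $J\subset\{1,\dots,N\}$ and $\rho<n$. The tuples $a=(a_1,\dots,a_N)$ with $\operatorname{rank}(x_j)_{j\in J}\le\rho$ form a set of complex codimension at least $|J|-\rho$.
\item[(b)] Let $0\le r\le d$. The points $y\in E$ for which $S$ is invertible and some $n+r$ of the $w_j$ do not span form a set of real codimension greater than $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The linear map $a_j\mapsto x_j$ has range $W_j=\{x:(\lambda_jI-A)x\in\im B\}$. We claim that $W_j$ is not contained in any proper subspace $L$ that is spanned by vectors $x_i\in W_i$ with $i\ne j$. Static feedback does not change the spaces $W_i$, so for this claim we may assume that $R=(\lambda_jI-A)^{-1}$ exists. Then $W_j=\im RB$ and
\[
x_i-(\lambda_j-\lambda_i)Rx_i=R(\lambda_iI-A)x_i\in W_j .
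\]
If $W_j\subset L$, it follows that $RL=L$. Then $L$ is $A$-invariant and contains $\im B$, contrary to reachability.

If the rank is at most $\rho$, then for at least $|J|-\rho$ indices $j\in J$ the vector $x_j$ lies in the span of its predecessors in $J$, which is a proper subspace. Given the predecessors, this confines $a_j$ to a proper linear subspace, by the claim. Adding fibre dimensions gives (a).

(b) Put $k=\lfloor r/2\rfloor+1$, so that $k\le d$ and $2k-2\le r<2k$. It suffices to show that the complex codimension is at least $k$. If $\beta_j\neq0$, the columns of $w_j$ span $\C x_j$. So at a point of the set in question, either $n+k-1$ of the $x_j$ do not span, or $k$ of the $\beta_j$ vanish. The first case has codimension at least $k$ by (a).

For the second case fix an index set $J$ with $|J|=k$. Fix also $a$ such that $X$ has rank $n$, and let $n-c$ be the rank of $(x_j)_{j\notin J}$. Write $S^{-1}=(G\;\;K)$ with $G\in\C^{N\times n}$. The map $Y\mapsto(G,K)$ is an isomorphism of varieties from $\{Y:\det S\ne0\}$ onto the product of the affine space of right inverses of $X$ with the set of bases of $\ker X$. The $\beta_j$ are the rows of $GB$. For a nonzero column $b$ of $B$, the affine map $G\mapsto Gb$ is onto a translate of $\ker X$. The projection of $\ker X$ to the coordinates in $J$ has dimension
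\[
d-\big(N-k-(n-c)\big)=k-c .
\]
Thus the equations $\beta_j=0$, $j\in J$, have codimension at least $k-c$ in $Y$. This is enough if $c=0$. If $c\geq1$, then by (a) the tuple $a$ lies in a set of codimension at least $d-k+c$, and the total codimension is at least $d\ge k$.
\end{proof}

The next lemma keeps degenerate residues away from the parameters at which few indices are active. It is a variant of the usual selection argument over skeleta, cf.~\cite{uspenskij}. The essential point is that the compact sets $\mathcal K_r$ do not depend on the $\delta$-system.

\begin{lemma}\label{lem:select}
Let $\Omega_0\subset\dots\subset\Omega_d\subset\Omega$ be open subsets of $\p\times E$. Suppose that every fibre of $\Omega\setminus\Omega_r$ over $\p$ is semialgebraic of real codimension greater than $r$. Let $y\colon\p\to E$ be continuous with graph in $\Omega$, and let $\eta>0$. Then there are $\delta_0>0$ and compact sets $\mathcal K_r\subset\Omega_r$ with the following property. For every $\delta_0$-system there is a continuous $y'\colon\p\to E$ such that $\|y'-y\|_\infty<\eta$ and
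\[
(\theta,y'(\theta))\in\mathcal K_r\quad\text{whenever exactly $n+r$ indices are active at }\theta .
\]
\end{lemma}

\begin{proof}
Decrease $\eta$ so that $(\theta,e)\in\Omega$ whenever $\|e-y(\theta)\|<\eta$.

{\it Step 1: Finite lists of values.} For $r=0,\dots,d$ we construct finitely many pairs $(O,e)$, said to be of level $r$. Here $O\subset\p$ is closed, $e\in E$ satisfies $\|e-y(\theta)\|<\eta$ on $O$, and the interiors of the sets of each level cover $\p$. We require that
\begin{equation}\label{eq:levels}
(O_0\cap\dots\cap O_r)\times\conv(e_0,\dots,e_r)\subset\Omega_r
\end{equation}
whenever $(O_i,e_i)$ has level $i$ for $i=0,\dots,r$.

Suppose that the levels below $r$ are constructed. Fix $\theta_0$ and let $Z$ be the fibre of $\Omega\setminus\Omega_r$ over $\theta_0$. If $r=0$, choose $e\notin Z$ with $\|e-y(\theta_0)\|<\eta$. If $r\geq1$, consider the finitely many sets $\Delta=\conv(e_0,\dots,e_{r-1})$ with $\theta_0\in O_0\cap\dots\cap O_{r-1}$. They miss $Z$, because $\Omega_{r-1}\subset\Omega_r$. If $\conv(\Delta,e)$ meets $Z$, then $e=p+\tau(z-p)$ with $p\in\Delta$, $z\in Z$ and $\tau\ge1$. These points $e$ form a semialgebraic set of real dimension at most $(r-1)+\dim Z+1<\dim E$. Choose $e$ outside all these sets with $\|e-y(\theta_0)\|<\eta$.

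The resulting convex hulls miss $Z$ and lie in the open $\eta$-ball about $y(\theta_0)$. Hence they lie in the fibre of $\Omega_r$. A small closed neighbourhood $O$ of $\theta_0$ meets only those sets of lower level that contain $\theta_0$. Since $\Omega_r$ is open, $(O,e)$ has the required properties if $O$ is small enough. Passing to a finite subcover completes level $r$.

Let $\mathcal K_r$ be the union of the sets on the left of \eqref{eq:levels}, and let $\delta_0$ be a common Lebesgue number of the $d+1$ covers.

{\it Step 2: Interpolation.} Given a $\delta_0$-system, put $\phi_j=\max(0,2\psi_j-1)$. Let $\phi_{(1)}\ge\dots\ge\phi_{(N)}$ be these functions in pointwise decreasing order, and let $\phi_{(N+1)}=0$. The continuous functions
\[
t_i=\phi_{(n+i)}-\phi_{(n+i+1)},\qquad i=0,\dots,d,
\]
are nonnegative and sum to $\phi_{(n)}=1$. The set $\{t_i>0\}$ is the disjoint union of the finitely many open sets
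\[
U\cap\Big\{\min_{j\in J}\phi_j>\max_{j\notin J}\phi_j\Big\},\qquad |J|=n+i,\quad U\text{ a cell of }\psi_{\min J},
\]
where an empty maximum is $0$. For each of these sets choose a pair $(O,e)$ of level $i$ such that $O$ contains it, and put $e_i(\theta)=e$ on it. Then $t_ie_i$, extended by zero, is continuous on $\p$. The function $y'=\sum_it_ie_i$ satisfies $\|y'-y\|_\infty<\eta$.

If exactly $n+r$ indices are active at $\theta$, then $t_i(\theta)=0$ for $i>r$. For the $i\le r$ with $t_i(\theta)=0$, take any pair of level $i$ whose set contains $\theta$. This exhibits $(\theta,y'(\theta))$ as a point of $\mathcal K_r$.
\end{proof}

We turn to the poles. A \emph{tree} is a point, or a connected finite union of closed line segments in $\C$ that contains no simple closed curve. A function in $C(\p)$ is \emph{tree-valued} if its range lies in a tree.

\begin{lemma}\label{lem:tree}
Let $\lambda\in C(\p)$ be tree-valued, $h\in C_m(\p)$ and $\e,\eta>0$. There is $\delta_1>0$ with the following property. Let $\psi\colon\p\to[0,1]$ be continuous, with closed support in a finite union of pairwise disjoint open sets of diameter less than $\delta_1$. Then there are a tree-valued $\lambda'\in C(\p)$ and $g\in\C^m[s]$ with
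\[
\|\lambda'-\lambda\|_\infty<\eta,\qquad \|g\circ\lambda'-\psi h\|_\infty<\e .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be a tree containing $\lambda(\p)$. Choose $\delta_1$ so that, on sets of diameter less than $\delta_1$, the function $h$ varies by less than $\e/2$ and $\lambda$ varies by less than $\eta/2$ in the arc-length metric of $\Gamma$. Let $U_1,\dots,U_l$ be the nonempty open sets given with $\psi$. Pick $\theta_i\in U_i$ and put $p_i=\lambda(\theta_i)$. Choose $\zeta_i\in\C$ with $0<|\zeta_i|<\eta/2$ such that the half-open segments $(p_i,p_i+\zeta_i]$ are disjoint from $\Gamma$ and from each other. Adding them to $\Gamma$ gives a tree $\Gamma'$.

Let $\chi\colon\p\to[0,1]$ be continuous, with closed support in $\bigcup_iU_i$, and equal to $1$ on the support of $\psi$. For $\theta\in U_i$ let $\tilde\lambda(\theta)$ be the point reached by travelling the fraction $\chi(\theta)$ of the path in $\Gamma$ from $\lambda(\theta)$ to $p_i$. Put $\lambda'=\tilde\lambda+\psi\zeta_i$ on $U_i$, and $\lambda'=\lambda$ outside $\bigcup_iU_i$. Then $\lambda'$ is continuous and $\|\lambda'-\lambda\|_\infty<\eta$. Its values lie in $\Gamma'$, since $\tilde\lambda=p_i$ at the points of $U_i$ where $\psi>0$.

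Define a continuous map $\gamma\colon\Gamma'\to\C^m$ by $\gamma=0$ on $\Gamma$ and $\gamma(p_i+\tau\zeta_i)=\tau h(\theta_i)$ for $0\le\tau\le1$. Then $\|\gamma\circ\lambda'-\psi h\|_\infty\le\e/2$. By Lavrentiev's theorem there is $g\in\C^m[s]$ with $\|g-\gamma\|<\e/2$ on $\Gamma'$.
\end{proof}

\section{Main Results}\label{sec:main}

We first construct the compensator and then bound its order from below.

\begin{theorem}\label{thm:exist}
Let $d\geq1$ and $\dim\p\le d$, and let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable. Let $D_1,\dots,D_{n+d}\subset\C$ be open discs with pairwise disjoint closures. Then there is a compensator $F$ of order $d$ such that
\begin{enumerate}
\item[(i)] $F$ makes $(A,B)$ uniformly ensemble reachable;
\item[(ii)] every $A_F(\theta)$ has exactly one eigenvalue in each $D_j$, and $\Sigma_F$ is nowhere dense.
\end{enumerate}
If $m=1$, then $F$ can be chosen so that, in addition, (i) holds with bounded compensator state.
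\end{theorem}

In particular, suitable discs give an exponentially stable closed loop.

\begin{proof}
For $\lambda=(\lambda_1,\dots,\lambda_N)\in C(\p)^N$ and $y\in C(\p,E)$ we form $X$, $S$ and $w_j$ pointwise, as in Section~\ref{sec:tools}. The proof has four steps.

\medskip
{\it Step 1: A Baire space of compensators.} Let $\mathcal L$ be the closure in $C(\p)^N$ of the tuples of tree-valued functions. Let $\mathcal D$ consist of all $(\lambda,y)\in\mathcal L\times C(\p,E)$ such that $\lambda_j(\p)\subset D_j$ for all $j$ and $S$ is invertible everywhere. This is an open subset of a complete metric space. Each of its points defines a compensator by \eqref{eq:F}, and $w_j\in C_{n,m}(\p)$ depends continuously on $(\lambda,y)\in\mathcal D$.

To see that $\mathcal D$ is nonempty, let $\lambda_j$ be the centre of $D_j$. Let $\Omega=\p\times E$, and let $\Omega_r$ be the set where any $n+r$ of the $x_j$ span. By Lemma~\ref{lem:codim}~(a), Lemma~\ref{lem:select} applies. Since $\delta_0$-systems exist, we obtain continuous $a_1,\dots,a_N$ for which $X$ has rank $n$ everywhere.

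The matrices of rank $n$ form an open subset of $\C^{n\times N}$. It is homotopy equivalent to a complex Stiefel manifold and is $2d$-connected, cf.~\cite{husemoller}. Within this set, $X$ is linearly homotopic to a map that factors through the nerve of a fine cover of $\p$, and this nerve can be taken of dimension at most $d$. So $X$ is null-homotopic, and the vector bundle $\ker X$ is trivial. If $K\in C_{N,d}(\p)$ is a frame of it, then $Y=K^*$ makes $S$ invertible.

\medskip
{\it Step 2: A generic property.} For $h=(h_1,\dots,h_N)\in C_m(\p)^N$ and $\e>0$, let $\mathcal G(h,\e)$ be the set of $(\lambda,y)\in\mathcal D$ for which there are continuous $\psi_j\colon\p\to[0,1]$ and $g_j\in\C^m[s]$ such that
\begin{enumerate}
\item[(G1)] $\|g_j\circ\lambda_j-\psi_jh_j\|_\infty<\e$ for $j=1,\dots,N$;
\item[(G2)] for every $\theta$, the $w_j(\theta)$ with $\psi_j(\theta)>\frac12$ span.
\end{enumerate}
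Condition (G2) says that $\sum_j\max(0,2\psi_j-1)w_jw_j^*$ is positive definite on $\p$. Keeping $\psi_j$ and $g_j$ fixed, we see that $\mathcal G(h,\e)$ is open.

To prove that it is dense, it suffices to approximate, within a given $\eta>0$, a point $(\lambda,y)\in\mathcal D$ whose $\lambda_j$ are tree-valued. Let $\Omega$ be the set of $(\theta,e)\in\p\times E$ for which the matrix $S$ formed from $A(\theta)$, $B(\theta)$, $\lambda(\theta)$ and $e$ is invertible. Let $\Omega_r\subset\Omega$ be the subset on which any $n+r$ of the $w_j$ span. By Lemma~\ref{lem:codim}~(b), Lemma~\ref{lem:select} applies and yields $\delta_0$ and $\mathcal K_0,\dots,\mathcal K_d$.

By compactness there is $\eta'\in(0,\eta)$ with the following property. If each $\lambda_j(\theta)$ is moved by less than $\eta'$, it stays in $D_j$, and at every $(\theta,e)\in\mathcal K_r$ the matrix $S$ stays invertible and any $n+r$ of the $w_j$ still span. Apply Lemma~\ref{lem:tree} to $\lambda_j$, $h_j$, $\e$ and $\eta'$ for each $j$. Only now choose a $\delta$-system $(\psi_j)$, with $\delta$ smaller than $\delta_0$ and the $N$ numbers $\delta_1$. Lemma~\ref{lem:select} provides $y'$, and Lemma~\ref{lem:tree} provides $\lambda_j'$ and $g_j$ satisfying (G1). If $n+r$ indices are active at $\theta$, then $(\theta,y'(\theta))\in\mathcal K_r$. By the choice of $\eta'$, the point $(\lambda',y')$ lies in $\mathcal D$ and satisfies (G2). So $\mathcal G(h,\e)$ is dense.

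For each $p\in\mathbb Q+i\mathbb Q$, the condition $p\notin\bigcup_j\lambda_j(\p)$ is also open and dense in $\mathcal D$, since an arbitrarily small translation moves a tree off $p$. Impose all these conditions, together with membership in $\mathcal G(h,1/k)$ for all $k\geq1$ and all $h$ in a countable dense set. By Baire's theorem they hold on a dense subset of $\mathcal D$. Fix $(\lambda,y)$ in this subset and let $F$ be given by \eqref{eq:F}. Then (ii) holds. Since $0\le\psi_j\le1$, we have $(\lambda,y)\in\mathcal G(h,\e)$ for all $h$ and $\e$. By Runge's theorem on the union of the closed discs, (G1) can always be met with a single polynomial $g=g_1=\dots=g_N$.

\medskip
{\it Step 3: Uniform ensemble reachability.} Suppose that the functions $H\Phi g$ are not dense. By the Hahn--Banach and Riesz theorems and \eqref{eq:super}, there are a Borel probability measure $\nu$ on $\p$ and a Borel field $\xi$ of unit row vectors such that
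\begin{equation}\label{eq:annih}
\int\sum_{j=1}^N\xi w_j\,(g\circ\lambda_j)\,d\nu=0\qquad\text{for all }g\in\C^m[s].
\end{equation}
By (G2), the numbers $\|\xi(\theta)w_j(\theta)\|^2$, $j=1,\dots,N$, are not all zero. Let $\omega(\theta)$ be the smallest nonzero one. Then $\omega$ is a positive Borel function.

Given $\e>0$, choose $h_j\in C_m(\p)$ with $\int\|h_j-(\xi w_j)^*\|\,d\nu<\e$. Take $\psi_j$ and $g$ as in (G1) and (G2). Then $\int\|g\circ\lambda_j-\psi_j(\xi w_j)^*\|\,d\nu<2\e$. Using first (G2) and then \eqref{eq:annih}, we get
\[
\frac12\int\omega\,d\nu\le\int\sum_{j=1}^N\psi_j\|\xi w_j\|^2\,d\nu\le2\e\sum_{j=1}^N\|w_j\|_\infty .
\]
The left side is positive and independent of $\e$. This contradiction proves (i).

\medskip
{\it Step 4: The single-input case.} Let $B=b$ be a column. Let $\mathcal D_0\subset\mathcal D$ be the open set on which any $n$ of the $w_j(\theta)$ span for every $\theta$. We claim that it is nonempty. The reduction of a single-input pair to Brunovsky form is continuous in the pair, cf.~\cite{sch}. So there are a pointwise invertible $Q\in C_{n,n}(\p)$ and $f_0\in C_{1,n}(\p)$ such that $A_0=Q^{-1}(A+bf_0)Q$ and $b_0=Q^{-1}b$ are constant. Apply Lemma~\ref{lem:codim}~(b) with $r=0$ to $(A_0,b_0)$ and the centres of the discs. This gives $X_0,V_0,Y_0$ for which $S_0$ is invertible and any $n$ of the residues $w_j^0$ span. The matrices
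\[
X=QX_0,\qquad V=V_0+f_0X,\qquad Y=Y_0
\]
satisfy $AX+bV=X\Lambda$. Taking $a_j=(x_j,v_j)$ we obtain a point of $\mathcal D$ with $w_j=Qw_j^0$, and the claim follows.

We may therefore choose the point $(\lambda,y)$ of Step 2 in $\mathcal D_0$. Condition (G2) forces at least $n$ of the $\psi_j$ to exceed $\frac12$ at each point. Hence there are constants $0<\alpha<\alpha'$ such that (G2) implies
\[
\alpha I\le\sum_j\psi_jw_jw_j^*\le\alpha'I\quad\text{on }\p .
\]
Given $0\neq f\in C_n(\p)$, take $h_j=w_j^*f/\alpha'$ and let $\e$ be a small fixed multiple of $\|f\|_\infty$. By (G1) and \eqref{eq:super}, the resulting $g$ satisfies
\[
\|f-H\Phi g\|_\infty\le\Big(1-\frac{\alpha}{2\alpha'}\Big)\|f\|_\infty,\qquad\|\Phi g\|_\infty\le c_1\|f\|_\infty,
\]
with $c_1$ independent of $f$. Repeat this with the remainder $f-H\Phi g$ and add the polynomials. This approximates $f$ arbitrarily well with $\|\Phi g\|_\infty\le(2\alpha'c_1/\alpha)\|f\|_\infty$.
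\end{proof}

For the converse we need two lemmas. The first isolates a component of the plant state in which at most $q+1$ poles appear.

\begin{lemma}\label{lem:reduce}
Suppose that a compensator $F$ of order $q$ makes $(A,B)$ uniformly ensemble reachable. Then $\p$ is a countable union of compact sets $\q$ with the following property. There are positive integers $k_1,\dots,k_l$ with $k_1+\dots+k_l\le q+1$, continuous functions $\lambda_1,\dots,\lambda_l\colon\q\to\Sigma_F$, a field $\xi\in C_{1,n}(\q)$ of unit vectors and $c_{jk}\in C_{1,m}(\q)$ such that
\begin{equation}\label{eq:reduce}
\xi H\Phi g=\sum_{j=1}^l\sum_{k=0}^{k_j-1}c_{jk}\,(g^{(k)}\circ\lambda_j)\quad\text{on }\q,\qquad g\in\C^m[s].
\end{equation}
If $m=1$, there is also a constant $c_\q$ with $|g^{(k)}(\lambda_j(\theta))|\le c_\q\|\Phi g\|_\infty$ for all $g$, all $\theta\in\q$ and $k<k_j$.
\end{lemma}

\begin{proof}
The level sets of a semicontinuous integer-valued function on a compact metric space are countable unions of compact sets. We may therefore assume that finitely many such functions are constant on $\q$. After a finite subdivision, we may also assume that locally available continuous choices exist on all of $\q$.

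Let $R(\theta)$ be the Kalman matrix of $(A_F(\theta),\hat B(\theta))$, and assume that its rank $\rho$ is constant. Uniform ensemble reachability gives $H\im R(\theta)=\C^n$, so $n\le\rho\le n+q$. The characteristic polynomial $\pi_\theta$ of the restriction of $A_F(\theta)$ to $\im R(\theta)$ is continuous in $\theta$. Assume that the number of its distinct roots is constant. These roots are then, locally, continuous functions with constant multiplicities. Choose a divisor
\[
p_\theta(s)=\prod_{j=1}^l(s-\lambda_j(\theta))^{k_j}
\]
of $\pi_\theta$ of degree $\rho-n+1\le q+1$, with distinct continuous $\lambda_j$ and fixed exponents. Triangularizing the restriction with the roots of $p_\theta$ first shows that $p_\theta(A_F(\theta))R(\theta)$ has rank at most $n-1$. Assume that $Hp_\theta(A_F(\theta))R(\theta)$ has constant rank, and choose a continuous unit vector $\xi(\theta)$ in its left kernel. Then $(\xi H\Phi g)(\theta)$ depends only on the remainder of $g$ modulo $p_\theta$. Hermite interpolation gives \eqref{eq:reduce}.

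If $m=1$, the first $\rho$ columns of $R(\theta)$ are independent. The coordinates of $(\Phi g)(\theta)$ in this basis are the coefficients of the remainder of $g$ modulo $\pi_\theta$. The last assertion follows by compactness of $\q$.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $\lambda=(\lambda_1,\dots,\lambda_d)\colon[0,1]^d\to\C^d$ be continuous with finite fibres, and suppose that the range of each $\lambda_j$ has dimension at most one. Then for every $M\geq1$ there is a set of $M^d$ points on which each $\lambda_j$ takes at most $M$ values.
\end{lemma}

\begin{proof}
Take the monotone-light factorization $\lambda_j=\ell_j\circ\mu_j$, cf.~\cite[Chapter~XIII]{nadler}. Thus $\mu_j$ maps the cube onto a continuum $\Delta_j$ and has connected fibres, and $\ell_j$ has totally disconnected fibres. As a monotone image of the cube, $\Delta_j$ is locally connected and unicoherent. By (D3) its dimension is at most one. Hence it is a dendrite or a point \cite[\S57, III]{kuratowski}. The map $\mu=(\mu_1,\dots,\mu_d)$ has finite fibres, so its range $Z$ has dimension at least $d$.

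For every $\e>0$ there is a finite topological tree $\Gamma_j\subset\Delta_j$ such that the first-point retraction $r_j\colon\Delta_j\to\Gamma_j$ moves points by less than $\e$, cf.~\cite[Chapter~X]{nadler}. This retraction is constant on each of the countably many components of $\Delta_j\setminus\Gamma_j$. So $r_j^{-1}(t)=\{t\}$ for all but countably many $t\in\Gamma_j$.

By (D4), for some $\e$ the set $(r_1\times\dots\times r_d)(Z)$ has dimension at least $d$. It lies in $\prod_j\Gamma_j$, which is a finite union of cubes of dimension at most $d$. By (D2) it contains a product of $d$ arcs. On the $j$th arc choose $M$ points $t$ with $r_j^{-1}(t)=\{t\}$. The resulting grid of $M^d$ points lies in $Z$. Take one $\mu$-preimage of each grid point.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that a compensator $F$ of order $q$ makes $(A,B)$ uniformly ensemble reachable. Then $(A,B)$ is pointwise reachable and $\dim\p\le2q+2$. Suppose in addition that
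\begin{enumerate}
\item[(a)] $\Sigma_F$ is nowhere dense, or
\item[(b)] $m=1$ and reachability holds with bounded compensator state.
\end{enumerate}
Then $\dim\p\le q+1$, and if $q\geq1$, no subset of $\p$ is homeomorphic to $[0,1]^{q+1}$.
\end{theorem}

\begin{proof}
The state $x(T,\theta)$ always lies in the reachable subspace of $(A(\theta),B(\theta))$, so the pair is pointwise reachable. Let $\q$ be one of the sets in Lemma~\ref{lem:reduce}. For compact $\Theta\subset\q$ and $\varphi\in C(\Theta)$, the function $\xi^*\varphi$ extends to some $f\in C_n(\p)$ of the same norm, and $\xi f=\varphi$ on $\Theta$. Hence the functions \eqref{eq:reduce} are dense in $C(\Theta)$.

\medskip
{\it Step 1: The general bound.} Let $\Theta\subset\q$ be finite, and suppose that each $\lambda_j$ takes at most $M$ values on it. The restriction of \eqref{eq:reduce} to $\Theta$ depends linearly on at most $m(q+1)M$ numbers. Therefore
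\begin{equation}\label{eq:count}
|\Theta|\le m(q+1)M .
\end{equation}
The case $M=1$ shows that $(\lambda_1,\dots,\lambda_l)\colon\q\to\C^l$ has finite fibres. By (D3), $\dim\q\le2l\le2q+2$. By (D2) the same bound holds for $\p$.

\medskip
{\it Step 2: The bound under (a) or (b).} Put $\Sigma=\bigcup_j\lambda_j(\q)$. Its boundary $\partial\Sigma$ has empty interior, so $\dim\partial\Sigma\le1$. Write $\q$ as a countable union of compact sets $\q'$ such that each $\lambda_j(\q')$ lies either in $\partial\Sigma$ or in the interior of $\Sigma$. Fix $\q'$ and let $J$ be the set of indices of the first kind. We claim that
\begin{equation}\label{eq:boundary}
(\lambda_j)_{j\in J}\colon\q'\to(\partial\Sigma)^{J}
\end{equation}
has finite fibres. Under (a), $J$ contains all indices, and the claim follows from Step 1.

Under (b), let $\Theta$ be a fibre; for empty $J$ this means $\Theta=\q'$. Consider the restrictions to $\Theta$ of the functions \eqref{eq:reduce} with $\|\Phi g\|_\infty\le c$. For suitable $c$, their closure contains the unit ball of $C(\Theta)$. By Lemma~\ref{lem:reduce}, the terms with $j\in J$ are bounded scalar multiples of the fixed functions $c_{jk}$. By the same lemma, the polynomials $g$ are uniformly bounded on $\Sigma$. For $j\notin J$ the set $\lambda_j(\Theta)$ is compact in the interior of $\Sigma$, so the remaining terms range over a relatively compact set by Montel's theorem. Thus the unit ball of $C(\Theta)$ is compact, and $\Theta$ is finite.

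Now (D2) and (D3) give $\dim\q'\le|J|\le q+1$, and hence $\dim\p\le q+1$.

\medskip
{\it Step 3: Cubes.} Suppose that $\p$ contains a cube of dimension $d=q+1\ge2$. By Baire's theorem, one of the countably many sets $\q'$ contains a smaller $d$-dimensional cube. For this set, Step 2 forces $|J|=l=d$. So Lemma~\ref{lem:grid} applies to the restriction of \eqref{eq:boundary} to the smaller cube. With \eqref{eq:count} it gives $M^d\le mdM$ for all $M$, which is false.
\end{proof}

The two theorems together answer the problem stated in Section~\ref{sec:not}.

\begin{corollary}\label{cor:main}
Let $\p$ be a compact metric space and $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$.
\begin{enumerate}
\item[(i)] Some compensator makes $(A,B)$ uniformly ensemble reachable if and only if $(A,B)$ is pointwise reachable and $\dim\p<\infty$.
\item[(ii)] Let $(A,B)$ be pointwise reachable and $1\le d=\dim\p<\infty$. Then the least order of such a compensator lies between $d/2-1$ and $d$. Among compensators with nowhere dense closed-loop spectrum, the least order is $d-1$ or $d$. It equals $d$ if $d\ge2$ and $\p$ contains a $d$-dimensional cube. For $m=1$, the last two statements also hold among compensators that give reachability with bounded compensator state.
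\end{enumerate}
\end{corollary}

The restriction $d\geq2$ is needed, because over an arc static feedback suffices for single-input pairs \cite[Theorem~2]{sch}. Also, one cannot prescribe targets for the compensator state as well when $\dim\p\geq3$. This follows from Theorem~\ref{thm:lower}, applied with order zero to $(A_F,\hat B)$.

\begin{corollary}\label{cor:real}
Let $d\geq1$ and $\dim\p\le d$, and let $(A,B)$ be real and pointwise reachable. Then there is a real compensator of order $n+2d$ with which every continuous $f\colon\p\to\R^n$ can be approximated uniformly by plant states, using real inputs.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:exist} with discs whose closures lie in the open upper half-plane. Given $g\in\C^m[s]$, Runge's theorem yields a polynomial $\tilde g$ that is close to $g(s)$ on the discs and to $\overline{g(\bar s)}$ on their mirror images. The average of $\tilde g(s)$ and $\overline{\tilde g(\bar s)}$ has real coefficients and is close to $g$ on the discs. By \eqref{eq:super}, real inputs therefore suffice for the complex closed loop. For real $u$, the function $\operatorname{Re}x$ obeys the real plant with input $\operatorname{Re}(F_{11}x+F_{12}z)+u$. The equations for $(\operatorname{Im}x,\operatorname{Re}z,\operatorname{Im}z)$ do not contain $u$, and they form a real compensator of order $n+2d$.
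\end{proof}

\section{Oscillators with Several Parameters and Smoothness of the Feedback}\label{sec:osc}

In \cite{sch}, feedback is applied to harmonic oscillators with one parameter. Let now the damping, the stiffness and the input gain vary independently:
\[
A(\theta)=\begin{pmatrix}0&1\\-\theta_2&-\theta_1\end{pmatrix},\qquad
b(\theta)=\begin{pmatrix}0\\\theta_3\end{pmatrix},\qquad\theta\in\p=[0,1]\times[1,2]\times[1,2].
\]
This pair is pointwise reachable. By Theorem~\ref{thm:lower}, no continuous static feedback makes it uniformly ensemble reachable. By Theorem~\ref{thm:exist}, a complex compensator of order three does, with a stable closed loop and bounded compensator state. With bounded compensator state, order two is impossible. Corollary~\ref{cor:real} gives a real compensator of order eight.

The plant is polynomial in $\theta$, whereas Theorem~\ref{thm:exist} only provides a continuous compensator. Some loss of regularity cannot be avoided. The following result is a counterpart of Chen's theorem \cite{chen} for the plant state, and its proof is a classical counting argument for smooth superpositions, cf.~\cite{vitushkin}.

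\begin{proposition}
Let $\p\subset\R^d$ with $d\geq2$. Suppose that $A$, $B$ and the compensator $F$ are $C^\infty$ on a nonempty open subset of $\R^d$ contained in $\p$. Then $F$ does not make $(A,B)$ uniformly ensemble reachable.
\end{proposition}

\begin{proof}
Let $q$ be the order of $F$ and put $N=n+q$. On a smaller open set the number of distinct eigenvalues of $A_F$ is constant, and the eigenvalues $\lambda_j$ and their spectral projections are smooth. There the first component of $H\Phi g$ has the form
\[
\varphi_g=\sum_j\sum_{k<N}c_{jk}\,(g^{(k)}\circ\lambda_j)
\]
with smooth rows $c_{jk}$. The $\binom{r+d}{d}$ partial derivatives of $\varphi_g$ of order at most $r$ are linear combinations of the at most $mN(N+r)$ entries of the vectors $g^{(k)}\circ\lambda_j$, $k<N+r$. The coefficients are smooth and independent of $g$. Choose $r$ with $\binom{r+d}{d}>mN(N+r)$. On a still smaller open set, the coefficient matrix has constant rank and a smooth nowhere vanishing left null vector. This is a nonzero linear differential operator $L$ with $L\varphi_g=0$ for all $g$. Take a test function $\chi$ supported in that set with $L^{t}\chi\ne0$, where $L^t$ is the formal transpose. Then $f\mapsto\int f_1\,L^{t}\chi\,d\theta$ is a nonzero continuous functional on $C_n(\p)$ that vanishes on all $H\Phi g$.
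\end{proof}

\end{document}
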